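# Bayesian nonparametric modeling of mixed-type data with rescaled unbounded variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a random Bernstein polynomial model for compositional and interval-bounded data when some interval variables have no upper bound and are mapped to $[0,1]$ through their sample range. The model is that of Liu, Wehrhahn, Barrientos and Jara (2025), in which the $q$ interval variables share one random degree. With a Poisson prior on this degree and one unbounded variable $Y$, we show that the posterior is consistent if and only if $E[Y^m\log(e+Y)]<\infty$, where $m=\max\{1,(q-1)/2\}$. Adding bounded variables therefore raises the number of moments required of the unbounded one. When the condition fails, the fitted distribution loses all its mass to infinity along a subsequence. For several unbounded variables we give a criterion in terms of the sample ranges. We also show that the failure spreads to the marginal distributions of the compositions, and that separate degrees remove the dependence on $q$.

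## 1 Introduction

Models for bounded data are often applied to variables with no known upper bound. Liu, Wehrhahn, Barrientos and Jara (2025), hereafter LWBJ, introduced a Bernstein polynomial prior on products of simplices and a cube. In their application, age, body mass index and total nutrient intake are mapped linearly to the unit interval, on the grounds that these variables are limited in practice. They leave unbounded variables for future work. When no bound is known, the natural endpoints for such a map are the sample extremes. For an unbounded variable this map never stabilizes, and it squeezes the bulk of the data against a face of the cube. We ask when the posterior still learns the true distribution.

In the frequentist literature, Bernstein estimators have been combined with fixed transformations (Babu et al., 2002) and with intervals built from the sample extremes (Turnbull and Ghosh, 2014). A related warning is due to Schuster and Gregory (1981), who showed that long tails can make likelihood-based bandwidth selection inconsistent.

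In the Bayesian literature, the consistency theory for Bernstein priors assumes a fixed compact sample space (Petrone and Wasserman, 2002; Ghosal, 2001; Barrientos et al., 2015; Binette and Guillotte, 2019; LWBJ). Rescaling makes the prior depend on the data, and Petrone et al. (2014) and Donnet et al. (2018) give sufficient conditions for such priors to behave well. The closest result known to us is Theorem 2 in the preprint version of Donnet et al. It allows the sample range in the base measure of a normal mixture, under exponential-type tails that keep the range polylogarithmic. In our problem the range also rescales the kernel, and it may grow almost linearly in $n$.

We know of no earlier necessary and sufficient condition for the consistency of a rescaled posterior. We give one in Theorem 4.4, with no smoothness assumption. Its form comes from the degree that the LWBJ model shares among the $q$ coordinates of the cube. Resolving a variable with range $L$ takes a degree of order at least $L$. The kernels then have width $L^{-1/2}$ in each bounded direction, so about $L^{(q-1)/2}$ clusters are needed to cover the data. Each cluster costs about $\log n$ in log marginal likelihood. When the total is much larger than $n$, the posterior gives up on the unbounded variable.

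Section 2 recalls the polynomials. Section 3 defines their rescaled version and states its approximation properties. Section 4 contains the results on the posterior, Section 5 works out examples, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Bernstein polynomials

Let $S_p=\{\boldsymbol s\in[0,1]^p:\sum_c s_c\le1\}$ and $\mathcal S=S_{d_1}\times\cdots\times S_{d_M}$, with $M\ge0$. Put $\Delta_d=\mathcal S\times[0,1]^q$, where $q\ge1$ and $d=q+\sum_l d_l$. A degree vector is $\boldsymbol k=(k_1,\dots,k_M,k)$ with $k_l\ge d_l$ and $k\ge1$. Its largest entry is denoted by $\|\boldsymbol k\|$.

For $\theta=(\theta_1,\dots,\theta_M,\vartheta)\in\Delta_d$ with positive coordinates, let $\boldsymbol j_l=\lceil(k_l-d_l+1)\theta_l\rceil$ coordinatewise, and

$$
K_{\boldsymbol k}(\boldsymbol s,\boldsymbol u\mid\theta)=\prod_{l=1}^M{\rm dir}\Big(\boldsymbol s_l\,\Big|\,\boldsymbol j_l,\;k_l+1-\sum_cj_{l,c}\Big)\prod_{r=1}^q{\rm beta}\big(u_r\mid\lceil k\vartheta_r\rceil,\;k+1-\lceil k\vartheta_r\rceil\big).
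$$

The Bernstein densities of LWBJ are the mixtures $\int K_{\boldsymbol k}(\cdot\mid\theta)F(d\theta)$. They extend those of Petrone (1999) and Barrientos et al. (2015). As a function of $\theta$, the kernel is constant on finitely many cells. We say that a mixture has $R$ *terms* if $F$ charges $R$ cells.

In terms of multinomial and binomial probabilities, the factors on $S_p$ and on $[0,1]$ are

$$
\frac{k!}{(k-p)!}\,{\rm mult}(\boldsymbol j-\boldsymbol 1\mid k-p,\boldsymbol s)\qquad\text{and}\qquad k\,{\rm bin}(j-1\mid k-1,u).\tag{1}
$$

These formulas also define the kernel on the boundary. They show that, in each block, equal weights give the uniform density.

## 3 The rescaled Bernstein polynomials

### 3.1 Definition

The sample space is now $\mathcal S\times[0,\infty)^q$, with points $\boldsymbol x=(\boldsymbol s,\boldsymbol y)$. We write $|\boldsymbol y|=\max_ry_r$.

**Definition 3.1.** Let $B=\prod_r[a_r,a_r+L_r]\subset[0,\infty)^q$ be a box of volume $|B|>0$. The rescaled kernel is

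$$
K^B_{\boldsymbol k}(\boldsymbol x\mid\theta)=|B|^{-1}K_{\boldsymbol k}(\boldsymbol s,\boldsymbol u\mid\theta),\qquad u_r=(y_r-a_r)/L_r,
$$

for $\boldsymbol y\in B$, and zero otherwise. Its mixtures are the Bernstein densities on $\mathcal S\times B$.

By (1), any such density $g$, with distribution $G$, satisfies

$$
g\le\|\boldsymbol k\|^d/|B|,\qquad G(|\boldsymbol y|\le T)\le Tk/\max_rL_r.\tag{2}
$$

### 3.2 Properties

The following properties hold uniformly in the size of the box. They are proved in Section S1. The first limits the gain in likelihood from raising the degree of the cube.

**Theorem 3.2.** *If $k\ge3k'$, then $K^B_{(k_1,\dots,k_M,k)}\le(3k/k')^q\,K^B_{(k_1,\dots,k_M,k')}$ for all $\boldsymbol x$ and $\theta$.*

The next two concern a single interval $[0,L]$, and we write $\kappa=k/L$. They use the fact that a Bernstein density of degree $k$ has only about $\sqrt k$ distinguishable components, which also underlies Kruijer and van der Vaart (2008). The spacing of the terms in the first is borrowed from quantization theory (Pierce, 1970). Let $\Gamma_\tau(T)=\int_0^{\sqrt T}(1+v)^{-\tau}dv$.

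**Theorem 3.3.** *Let $\tau\ge1$. For all $L>0$, $k\ge1$ and $T\in(0,\infty]$, there is a Bernstein density $f$ of degree $k$ on $[0,L]$, with at most $2+2\sqrt\kappa\,\Gamma_\tau(T\wedge L)$ terms, such that*

$$
f(y)\ge(\kappa\wedge1)\exp\{-C_\tau(1+y)^\tau-2\kappa y\,\mathbb 1(y>T)\},\qquad0\le y\le L.
$$

*The constant $C_\tau$ depends only on $\tau$.*

**Theorem 3.4.** *For $\sigma,\epsilon>0$ there is $A<\infty$ with the following property. Let $J\subset[\sigma,\min(1/\sigma,L-\sigma)]$ be an interval of length $|J|\ge\sigma$, and let $\kappa\ge A$. Then some Bernstein density of degree $k$ on $[0,L]$, with at most $A\sqrt\kappa$ terms, is at least $(1-\epsilon)/|J|$ on $J$.*

## 4 The rescaled random Bernstein polynomials

Let $X_1,X_2,\dots$ be i.i.d. from $G_0$ on $\mathcal S\times[0,\infty)^q$. We write $Y_i$ for the last $q$ coordinates of $X_i$, and $X,Y$ for generic copies. Throughout, $G_0$ has a density $g_0$ with $\int g_0\log^+g_0<\infty$, which holds for every bounded density. Almost sure statements refer to $G_0$.

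### 4.1 The prior model

We use the prior $\Pi$ of Definition 4.1 in LWBJ, under the following conditions.

- $F\sim{\rm DP}(M_0,F_0)$, where $M_0>0$ is fixed and $F_0$ has a density on $\Delta_d$ bounded away from $0$ and $\infty$.
- The degrees are independent of each other and of $F$, and have full support. The priors of $k_1,\dots,k_M$ have exponential or lighter tails.
- The prior $p$ of the cube degree satisfies $-\log p(k)\asymp\psi(k)$ as $k\to\infty$, where

$$
\psi(k)=k^\gamma\log^\beta(e+k),\qquad\gamma\ge1,\ \beta\ge0.
$$

The truncated Poisson prior has $(\gamma,\beta)=(1,1)$ and the negative binomial has $(1,0)$. The light-tailed prior that LWBJ propose for strong consistency has $((M+1)d,0)$.

**Definition 4.1.** Let $a_{n,r}=\min_{i\le n}Y_{i,r}$ and $L_{n,r}=\max_{i\le n}Y_{i,r}-a_{n,r}$, and let $B_n$ be the corresponding box. The *rescaled posterior* $\Pi_n$ is the posterior of $(\boldsymbol k,F)$ when $X_1,\dots,X_n$ are modeled as i.i.d. from $g=\int K^{B_n}_{\boldsymbol k}(\cdot\mid\theta)F(d\theta)$.

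This amounts to rescaling the data, fitting the LWBJ model and transforming back. All results and proofs also hold with $a_{n,r}=0$.

The posterior is *$L_1$-consistent* if $\Pi_n(\|g-g_0\|_1>\epsilon)\to0$ for every $\epsilon>0$. It is *weakly consistent* if every weak neighborhood of $G_0$ has posterior probability tending to one. We say that it *escapes* if

$$
\Pi_n\{G(|\boldsymbol y|\le T)>\epsilon\}\to0\qquad\text{for all }T,\epsilon>0.
$$

Escape excludes weak consistency, and it drives $\|g-g_0\|_1$ to its largest value, $2$.

### 4.2 Properties of the rescaled posterior

#### 4.2.1 The polynomial degrees

Put $\bar L_n=\max_rL_{n,r}$. For real $k>0$ define

$$
V_n(k)=\prod_{r=1}^q\Big(\frac k{L_{n,r}}\vee1\Big)^{1/2},\qquad\Lambda_n(k)=\psi(k)+V_n(k)\log n,
$$

and let $W_n(\boldsymbol k)=V_n(k)\prod_lk_l^{d_l/2}$. Up to constants, $W_n(\boldsymbol k)$ is the number of kernels needed to cover the bulk of the data. Let $k_n^*$ be the largest integer $k\le\lceil\bar L_n\rceil$ with $\Lambda_n(k)\le n$. It exists for large $n$. Several results use the following condition.

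$(\ast)$ Either $E|Y|^\tau<\infty$ for some $\tau>1$, or $E|Y|<\infty$ and at most one coordinate of $Y$ is unbounded.

**Theorem 4.2.** *Under $(\ast)$ there is a constant $C$ such that, almost surely,*

$$
\Pi_n\big\{k\ge k_n^*/C\ \text{ and }\ \psi(k)+W_n(\boldsymbol k)\log n\le Cn\big\}\to1.
$$

The proof is in Section S2.4.

#### 4.2.2 Posterior consistency

Consistency is governed by the statistic

$$
D_n=\frac{\Lambda_n(\bar L_n)}n=\frac1n\Big\{\psi(\bar L_n)+\log n\prod_{r=1}^q\big(\bar L_n/L_{n,r}\big)^{1/2}\Big\}.
$$

The next two theorems are proved in Sections S2.5 and S2.6.

**Theorem 4.3.** *Almost surely, the following statements hold along every subsequence of sample sizes. Parts (ii)–(iv) assume $(\ast)$.*

*(i) If $\psi(\bar L_n)/n\to\infty$, the posterior escapes.*

*(ii) If $D_n\to0$, the posterior is $L_1$-consistent.*

*(iii) If $D_n\to\infty$, the posterior escapes.*

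*(iv) Suppose that no unbounded coordinate has a marginal density that agrees a.e. on a half-line $(a,\infty)$ with an entire function. Then weak consistency implies $D_n\to0$.*

The proviso in (iv) holds for Pareto and log-normal marginals, for example. The next theorem does not need it.

**Theorem 4.4.** *Consider the condition*

$$
E\big[\psi(|Y|)+|Y|^{(q-1)/2}\log(e+|Y|)\big]<\infty.\tag{3}
$$

*(i) If (3) holds, the posterior is almost surely $L_1$-consistent.*

*(ii) Suppose that only one coordinate is unbounded, or that $y^{(q-1)/2}\log y=O(\psi(y))$ as $y\to\infty$. If (3) fails, then almost surely the posterior escapes along a subsequence.*

*In the cases covered by (ii), weak consistency, $L_1$-consistency and (3) are therefore equivalent.*

Part (i) includes bounded data with Poisson degrees in any dimension. By comparison, the strong consistency theorem of Binette and Guillotte (2019) needs prior probabilities that are exponentially small in the number of basis functions, and LWBJ modify the Poisson tail to obtain theirs.

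### 4.3 Properties of the implied marginal and conditional distributions

As in Section 4.3 of LWBJ, $L_1$-consistency passes to all marginal densities, and to conditional densities in the integrated $L_1$ sense. One might expect the compositions to be estimated correctly whatever happens to $Y$, since they are not rescaled. They are not, because they compete with the cube for a limited number of clusters. Wade et al. (2014) describe a related finite-sample effect, in which covariates dominate the partition of a joint mixture.

**Theorem 4.5.** *Assume $(\ast)$ and $E\psi(|Y|)<\infty$. Suppose that the true marginal density of the $l$-th composition is not a polynomial. Then, almost surely and along every subsequence, the posterior of that marginal distribution is weakly consistent if and only if $D_n\to0$.*

### 4.4 Separate degrees

The second term in (3) is caused entirely by the shared degree.

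**Theorem 4.6.** *Give each coordinate of the cube its own independent degree with prior $p$. For every $q$, the posterior is almost surely $L_1$-consistent if $E\psi(|Y|)<\infty$. Otherwise it almost surely escapes along a subsequence.*

Theorems 4.5 and 4.6 are proved in Section S2.7.

## 5 Illustrations

### 5.1 Polynomial tails

Take a Poisson prior. Suppose that $\Pr(Y_r>y)=y^{-1/\xi_r+o(1)}$, with the convention $\xi_r=0$ if $Y_r$ has all moments, and let $\xi^*=\max_r\xi_r$. By the Borel–Cantelli lemma, $L_{n,r}=n^{\xi_r+o(1)}$ almost surely. Theorem 4.3 gives the following.

| Tail exponents | Rescaled posterior |
|---|---|
| $\xi^*<1$ and $\sum_r(\xi^*-\xi_r)<2$ | $L_1$-consistent |
| $\xi^*<1$ and $\sum_r(\xi^*-\xi_r)>2$ | escapes |
| $\xi^*>1$ | escapes |

Making tails lighter can thus destroy consistency. Six independent Pareto variables with $\xi=2/3$ are estimated consistently. Now replace five of them by uniform variables. Theorem 4.2 gives $k\asymp(n/\log n)^{2/5}$, and by (2) the fitted probability of any bounded set is at most $n^{-4/15+o(1)}$. By Theorem 4.5, any composition with a non-polynomial density that is modeled jointly with these variables is also estimated inconsistently.

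### 5.2 The NHANES configuration

The NHANES application of LWBJ has $M=2$, $q=3$ and $d=8$. With Poisson degrees, rescaling by the sample range is consistent exactly when $E[|Y|\log(e+|Y|)]<\infty$. This mild condition supports the use of a linear map there. With the light-tailed prior designed for strong consistency, the exact condition becomes $E|Y|^{24}<\infty$. For Poisson degrees, $q=3$ is the largest dimension in which sharing the degree costs no additional moment.

## 6 Concluding remarks

Rescaling by the sample range is consistent under a moment condition that depends on the prior of the degree and on the number of variables sharing it. When the cost of covering the data is the binding constraint, the failure also reaches variables that were never rescaled. One degree per coordinate removes that constraint.

Our results concern variables bounded below and an untruncated Dirichlet process with fixed precision. They do not cover two-sided tails, or the truncation and the hyperprior on $M_0$ that LWBJ use in their computations.

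---

# Supplementary material

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, on the degrees or on the box.

## S1 Proofs of results from Section 3

### S1.1 Proof of Theorem 3.2

Let $\vartheta\in(0,1]$, $j=\lceil k\vartheta\rceil-1$ and $j'=\lceil k'\vartheta\rceil-1$. By (1), it suffices to show that

$$
{\rm bin}(j\mid k-1,u)\le3\,{\rm bin}(j'\mid k'-1,u),\qquad0\le u\le1.
$$

The integer $h=j-j'$ satisfies $|h-(k-k')\vartheta|<1$, so $0\le h\le k-k'$. The ratio of the two probabilities is proportional to $u^h(1-u)^{k-k'-h}$. Hence we only need to check its maximizer $u=h/(k-k')$.

Since $k\ge3k'$, this point satisfies $j'-\frac12<k'u<j'+\frac32$. Write $b_i={\rm bin}(i\mid k'-1,u)$. If $u\in\{0,1\}$, then $b_{j'}=1$ and we are done. Otherwise the mode $\lfloor k'u\rfloor$ is within one of $j'$. Whenever the neighboring indices exist,

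$$
\frac{b_{j'-1}}{b_{j'}}=\frac{j'}{k'u}\cdot\frac{k'-k'u}{k'-j'}\le2\cdot\frac32,\qquad
\frac{b_{j'+1}}{b_{j'}}=\frac{k'-1-j'}{k'-k'u}\cdot\frac{k'u}{j'+1}\le2\cdot\frac32.
$$

Thus $\max_ib_i\le3b_{j'}$. Finally, ${\rm bin}(j\mid k-1,u)\le\max_ib_i$, because convolution cannot increase the largest atom. ∎

### S1.2 Proof of Theorem 3.3

Let $N=k-1$, $u\le1/2$ and $\mu=Nu$. We first show that, for integers $0\le j\le\mu$,

$$
{\rm bin}(j\mid N,u)\ge c(1+j)^{-1/2}\exp\{-8(\sqrt\mu-\sqrt j)^2\}.\tag{S1}
$$

This is trivial if $\mu=0$. Otherwise the left side equals ${\rm bin}(j\mid N,j/N)\,e^{-N{\rm KL}(j/N,u)}$, where KL is the divergence between Bernoulli laws. The first factor is the largest atom of an integer-valued law with variance at most $j$. By Chebyshev's inequality it is at least $c(1+j)^{-1/2}$. Bounding KL by the $\chi^2$ divergence gives

$$
N\,{\rm KL}(j/N,u)\le2(\mu-j)^2/\mu\le8(\sqrt\mu-\sqrt j)^2,
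$$

which proves (S1).

For integers $0\le i\le\sqrt\kappa\,\Gamma_\tau(T\wedge L)$, define $v_i\ge0$ by $\Gamma_\tau(v_i^2)=i/\sqrt\kappa$, and put $j_i=\lfloor Nv_i^2/L\rfloor$. Let

$$
f_0(y)=\kappa\sum_iw_i\,{\rm bin}(j_i\mid N,y/L),\qquad w_i\propto(1+i/\sqrt\kappa)^{-2}.
$$

The normalizing sum of the weights is at most $1+\sqrt\kappa\le2\sqrt{\kappa\vee1}$.

Suppose $y=v^2\le T\wedge(L/2)$, and let $v_i$ be the last node not exceeding $v$. Then $(v-v_i)(1+v)^{-\tau}\le1/\sqrt\kappa$ and $i/\sqrt\kappa\le v$. Therefore, with $\mu=Ny/L$,

$$
0\le\sqrt\mu-\sqrt{j_i}\le(1+v)^\tau+1,\qquad w_i\ge\frac{(1+v)^{-2}}{2\sqrt{\kappa\vee1}},\qquad1+j_i\le(\kappa\vee1)(1+y).
$$

By (S1), $f_0(y)\ge(\kappa\wedge1)e^{-C_\tau(1+y)^\tau}$. If instead $T<y\le L/2$, the term $i=0$ gives $f_0(y)\ge\frac12(\kappa\wedge1)e^{-2\kappa y}$.

The required lower bound is nonincreasing in $y$. So, after enlarging $C_\tau$, the density $f(y)=\{f_0(y)+f_0(L-y)\}/2$ satisfies it on all of $[0,L]$. ∎

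### S1.3 Proof of Theorem 3.4

Take $0<\delta<\sigma$, let $J^\delta$ be the $\delta$-neighborhood of $J$, and put $h=\lfloor\delta\sqrt\kappa\rfloor$. Let $f$ be the equally weighted mixture of the densities $\kappa\,{\rm bin}(j\mid k-1,y/L)$ with $j\in h\mathbb Z\cap\kappa J^\delta$. It has at most $1+\kappa|J^\delta|/h$ terms.

For $y\in J$, let $Z$ be binomial with parameters $(k-1,y/L)$. Its mean is within one of $\kappa y$. For large $\kappa$, its variance lies between $\kappa\sigma/4$ and $\kappa/\sigma$. Hence its largest atom $b$ is at most $C(\kappa\sigma)^{-1/2}$, and $\Pr(Z\in\kappa J^\delta)\to1$ as $\kappa\to\infty$, uniformly in $y$, $J$ and $L$.

The sequence $\Pr(Z=j)\mathbb 1(j\in\kappa J^\delta)$ is unimodal, so its total variation is at most $2b$. Its sum therefore differs by at most $2hb$ from $h$ times its sum over $h\mathbb Z$. It follows that

$$
f(y)\ge\frac{\Pr(Z\in\kappa J^\delta)-C\delta/\sqrt\sigma}{|J|+2\delta+h/\kappa}.
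$$

Choose $\delta$ small and then $A$ large. ∎

## S2 Proofs of results from Section 4

Let $m_n(\boldsymbol k)=\int\prod_{i\le n}g(X_i)\,\Pi(dF)$ and $m_n=\sum_{\boldsymbol k}\Pi(\boldsymbol k)m_n(\boldsymbol k)$. The smallest degree vector gives the uniform density, so

$$
m_n\ge c|B_n|^{-n}.\tag{S2}
$$

Every cell has $F_0$-probability comparable to $k^{-q}\prod_lk_l^{-d_l}$. Together with (1), this gives

$$
\int K^B_{\boldsymbol k}(\boldsymbol x\mid\theta)F_0(d\theta)\le C/|B|.\tag{S3}
$$

Almost surely, $a_{n,r}$ converges and $L_{n,r}\ge c$ for large $n$. If $E|Y|<\infty$, then also $\bar L_n=o(n)$.

Put $\omega(\boldsymbol y)=\prod_r(1+y_r)^{-2}$. Since $\log^-g_0\le\omega/g_0+\log(1/\omega)$, the condition $E|Y|<\infty$ implies $E|\log g_0(X)|<\infty$.

### S2.1 Supporting lemmas

**Lemma S.1.** *There is $C$ such that $\Pi_n\{\|\boldsymbol k\|>n^2\text{ or }\psi(k)>Cn\}\to0$, uniformly in the data.*

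*Proof.* By (2) and (S2), $\Pi_n(\|\boldsymbol k\|>n^2)\le C\sum_{s>n^2}s^{dn}e^{-cs}\to0$.

Let $k'$ be the largest integer with $\psi(k')\le n$. Then $k'\le n$, $\psi(k')\ge cn$ and $p(k')\ge e^{-Cn}$. Let $k=xk'$ with $x\ge3$, so that $\psi(k)\ge x\psi(k')$. By Theorem 3.2, the posterior probability of this value of $k$ is at most

$$
\frac{p(k)}{p(k')}(3x)^{qn}\le\exp\{n(C+q\log3x-cx)\}.
$$

For $x$ above a constant $x_0$, this is at most $e^{-cnx/2}\le e^{-ck/2}$. Sum over $k>x_0k'$, and note that $\psi(x_0k')\le Cn$. ∎

**Lemma S.2.** *Let $\|\boldsymbol k\|\le n^2$. Let $f$ be a Bernstein density of degree $\boldsymbol k$ on $\mathcal S\times B_n$ with $R$ terms, possibly depending on the data. Then $m_n(\boldsymbol k)\ge n^{-CR}\prod_if(X_i)$.*

*Proof.* Expand both likelihoods over the assignments of observations to cells. Consider an assignment that uses only the cells of $f$, with counts $n_j$. Its coefficient in $\prod_if(X_i)$ is $\prod_jw_j^{n_j}$, where $w_j$ are the weights of $f$. This is at most $\prod_jn_j!/n!$, because a multinomial probability is at most one.

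Its coefficient in $m_n(\boldsymbol k)$ is $\prod_j(\alpha_j)_{n_j}/(M_0)_n$. Here $(\cdot)_n$ is the rising factorial and $\alpha_j\ge n^{-C}$ is the $M_0F_0$-mass of cell $j$. The claim follows from $(M_0)_n\le n^Cn!$ and from $(\alpha_j)_{n_j}\ge\alpha_jn_j!/n$ for $n_j\ge1$. ∎

The next lemma handles the dependence of the box on the data. Choose a set $I_n\subset\{1,\dots,n\}$ of exactly $2q$ indices that includes those of all coordinatewise minima and maxima. Put $n'=n-2q$.

**Lemma S.3.** *Let $Z_n\ge0$ be measurable functions with $EZ_n(B;X_1,\dots,X_{n'})\le1$ for every fixed box $B$. Almost surely, $Z_n(B_n;(X_i)_{i\notin I_n})\le n^{2q+2}$ for large $n$.*

*Proof.* For a fixed set $I$ of $2q$ indices, the box $B(I)$ computed from $(X_i)_{i\in I}$ is independent of the other observations. Hence $\sum_IZ_n(B(I);(X_i)_{i\notin I})$ has mean at most $n^{2q}$. Since $B_n=B(I_n)$, Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

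The next proof combines the stick-breaking sieve of Shen et al. (2013) with the square-root argument of Walker (2004).

**Lemma S.4.** *Let $E|Y|<\infty$ and $0<\epsilon<1$. There is $c_\epsilon>0$ such that, almost surely for large $n$,*

$$
\int_{\|g-g_0\|_1>\epsilon,\ \|\boldsymbol k\|\le n^2}\ \prod_{i\le n}\frac{g(X_i)}{g_0(X_i)}\,d\Pi\le e^{-c_\epsilon n}.
$$

*Proof.* First fix the box, and let $Q$ be the same integral for $n'$ observations. Let $w_1,w_2,\dots$ be the stick-breaking weights of $F$ (Sethuraman, 1994), and put $R=\lceil\eta n/\log n\rceil$ for a small $\eta>0$. The variable $-\log\sum_{h>R}w_h$ is gamma with shape $R$ and rate $M_0$. So, for large $n$,

$$
\Pi\Big(\sum_{h>R}w_h>\epsilon/16\Big)\le\frac{\{M_0\log(16/\epsilon)\}^R}{R!}\le e^{-\eta n/2}.
$$

The contribution of this event to $Q$ has mean at most $e^{-\eta n/2}$.

Off this event, $g$ is within $\epsilon/8$ of a mixture with at most $R$ terms. Round the weights of that mixture to multiples of $n^{-2}$. This covers the remaining domain of integration by at most $n^{CR}\le e^{2C\eta n}$ closed $L_1$ balls of radius $\epsilon/4$, with $C$ independent of $\eta$. Split the domain into disjoint pieces, each inside one ball.

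A ball that meets the domain is convex and lies at distance at least $\epsilon/2$ from $g_0$. Every density $f$ in it therefore has $\int\sqrt{fg_0}\le e^{-\epsilon^2/32}$. This applies to each successive predictive density of the prior restricted to a piece. Conditioning on one observation at a time and summing over the pieces gives

$$
E\sqrt Q\le e^{-\eta n/4}+e^{2C\eta n-n'\epsilon^2/32}.
$$

For small $\eta$ this is at most $e^{-cn}$, uniformly in the box. Apply Lemma S.3 to $e^{cn}\sqrt Q$. The factors with $i\in I_n$ contribute at most $e^{o(n)}$, because $g\le n^C$ and $\max_{i\le n}|\log g_0(X_i)|=o(n)$ almost surely. ∎

Define

$$
H_n(k)=\prod_r\Big(\frac k{L_{n,r}}\wedge1\Big).
$$

**Lemma S.5.** *Let $E|Y|<\infty$. There is $\phi\ge0$ with $E\phi(Y)<\infty$ such that the following holds for every $A$. If $k_1,\dots,k_M\le A$ and $k\le A\bar L_n$, some Bernstein density of degree $\boldsymbol k$, with at most $C_Ak^{(q-1)/2}$ terms, is at least $H_n(k)e^{-\phi(\boldsymbol y)}$ on $\mathcal S\times B_n$. Under $(\ast)$ the same holds with at most $C_AV_n(k)$ terms.*

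*Proof.* We take a product density. On each simplex use the uniform density, which is at least one and has at most $A^{d_l}$ terms. On each interval use Theorem 3.3, noting that $0\le y_r-a_{n,r}\le|\boldsymbol y|$.

Choose a nondecreasing $\chi\ge0$ with $\chi(y)/y\to\infty$ and $E\chi(|Y|)<\infty$, and take $\tau=1$. One coordinate has range $\bar L_n$, and so has $\kappa\le A$. For that coordinate choose $T=T_A$ such that $2Ay\le\chi(y)$ for $y>T$. This uses at most $C_A$ terms. For each other coordinate take $T=\infty$, which uses at most $2+2\sqrt{\kappa L}\le4\sqrt k$ terms. The first claim follows with $\phi(\boldsymbol y)=q\{C_1(1+|\boldsymbol y|)+\chi(|\boldsymbol y|)\}$, which does not depend on $A$.

If at most one coordinate is unbounded, then $k^{(q-1)/2}\le CV_n(k)$. If $E|Y|^\tau<\infty$ with $\tau>1$, use that $\tau$ and $T=\infty$ in every coordinate. Then $\Gamma_\tau\le1/(\tau-1)$, and we may take $\phi(\boldsymbol y)=qC_\tau(1+|\boldsymbol y|)^\tau$. ∎

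### S2.2 Sufficient conditions for consistency

**Proposition S.6.** *Let $E|Y|<\infty$. Almost surely, the posterior is $L_1$-consistent along every subsequence on which*

$$
\psi(\bar L_n)+\bar L_n^{(q-1)/2}\log n=o(n).
$$

*Under $(\ast)$, the same holds along every subsequence on which $D_n\to0$.*

*Proof.* By Lemmas S.1 and S.4, it suffices to show, for each rational $\epsilon\in(0,1/2)$, that eventually along the subsequence

$$
m_n\ge e^{-6\epsilon n}\prod_ig_0(X_i).\tag{S4}
$$

The interiors of $\mathcal S\times B_n$ increase almost surely to a nonrandom open set $\mathcal O$ with $G_0(\mathcal O)=1$. The density $g_0$ is an a.e. limit of finite mixtures of uniform densities on closed cubes in $\mathcal O$. Take $\phi$ from Lemma S.5. By Fatou's lemma, with the integrable lower bound $\log\epsilon-\phi$, one of these mixtures $h$ satisfies

$$
E\log\{(1-\epsilon)^2h(X)+\epsilon e^{-\phi(Y)}\}\ge E\log g_0(X)-5\epsilon.\tag{S5}
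$$

Set $k_1=\dots=k_M=A$ and $k=\lceil A\bar L_n\rceil$, for a large integer $A$. Then $H_n(k)=1$.

We approximate the uniform density on each cube of $h$ from below, one block at a time. On the intervals use Theorem 3.4. On a simplex, take a continuous density that is nearly as large as the uniform density on the corresponding factor of the cube. Its classical Bernstein polynomials converge uniformly, and by (1) they are Bernstein densities after normalization. Taking products and mixing over the cubes gives, for large $A$ and $n$, a Bernstein density $f_1\ge(1-\epsilon)h$. Its number of terms is at most a constant times $V_n(\bar L_n)$, and $V_n(\bar L_n)\le C\bar L_n^{(q-1)/2}$.

Let $f_2$ be the density from Lemma S.5, applied with $2A$. Under either hypothesis, $(1-\epsilon)f_1+\epsilon f_2$ has $o(n/\log n)$ terms, $\|\boldsymbol k\|\le n^2$, and $\Pi(\boldsymbol k)=e^{-o(n)}$. Lemma S.2, (S5) and the strong law of large numbers give (S4). Only countably many null sets are involved, and none depends on the subsequence. ∎

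### S2.3 An upper bound for the marginal likelihood

Fix $\eta=1/(50d)$. Choose $T\ge1$ such that $\mathcal K=\{\boldsymbol x:|\boldsymbol y|\le T,\ g_0(\boldsymbol x)\le T\}$ has $G_0(\mathcal K)>1-\eta$. For $\boldsymbol\delta\in(0,\infty)^d$, let $U_n(\boldsymbol\delta)$ count the ordered pairs of distinct observations in $\mathcal K$ whose $\nu$-th coordinates differ by at most $\delta_\nu$ for every $\nu=1,\dots,d$.

**Lemma S.7.** *Almost surely, for large $n$ and all $\boldsymbol\delta\in[n^{-2},T]^d$, we have $U_n(\boldsymbol\delta)\le\eta n+Cn^2\prod_\nu\delta_\nu$.*

*Proof.* Put $v=2^dT\prod_\nu\delta_\nu$. Given one member of a pair, the probability that the pair is counted is at most $v$. Thus $EU_n\le n^2v$ and ${\rm Var}\,U_n\le2n^2v+4n^3v^2$. Chebyshev's inequality gives

$$
\Pr(U_n>\eta n/2+2n^2v)\le C/n.
$$

Apply this with $n=2^s$ to the $O(s^d)$ vectors whose entries are powers of two in $[n^{-2},2T]$. The probabilities are summable over $s$. The Borel–Cantelli lemma and the monotonicity of $U_n(\boldsymbol\delta)$ in $n$ and $\boldsymbol\delta$ complete the proof. ∎

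**Proposition S.8.** *Let $E|Y|<\infty$, and write $t=W_n(\boldsymbol k)(\log n)/n$. Almost surely, for large $n$ and all $\|\boldsymbol k\|\le n^2$,*

$$
m_n(\boldsymbol k)\le e^{Cn}\Big\{H_n(k)^n\exp\big(-cn\,t^{1/(3d)}\big)+|B_n|^{-n}n^{-n/2}\Big\}.
$$

*Proof.* The idea is that, when $t$ is large, either many observations lie far from their kernels or there are many clusters.

Write $H=H_n(k)$. For large $n$, both $H$ and $|B_n|$ lie between $n^{-C}$ and $n^C$. By (2), we may therefore drop the observations in $I_n$, and interchange the exponents $n$ and $n'$, at the cost of factors $n^C$. It remains to bound

$$
\mathbb E\prod_{i\notin I_n}K^{B_n}_{\boldsymbol k}(X_i\mid\theta_i),\tag{S6}
$$

where $\mathbb E$ averages over a Pólya sequence $(\theta_i)$ with parameter $M_0F_0$ (Blackwell and MacQueen, 1973). The number $R$ of distinct values in this sequence is a sum of independent Bernoulli variables, with mean at most $C\log n$. Given the induced partition, the distinct values are i.i.d. from $F_0$.

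*Step 1: kernel tails.* Under the kernel, coordinate $\nu$ is distributed as $a_\nu+L_\nu Z$, with $Z\sim{\rm beta}(j_\nu,k_\nu+1-j_\nu)$. Here $k_\nu$ is the degree of its block, and $(a_\nu,L_\nu)=(0,1)$ for a simplex coordinate. The variable $Z$ is the $j_\nu$-th order statistic of $k_\nu$ uniforms. The binomial Chernoff bound and the inequality ${\rm KL}(u',u)\ge(\sqrt{u'}-\sqrt u)^2$ give

$$
\Pr\big(|\sqrt{k_\nu Z}-\sqrt{j_\nu}|>z\big)\le2e^{-z^2}.
$$

Put $\kappa_\nu=k_\nu/L_\nu$ and $z=t^{1/(2d)}$. Call $\boldsymbol x$ *far* from $\theta$ if $|\sqrt{\kappa_\nu(x_\nu-a_\nu)}-\sqrt{j_\nu}|>z$ for some $\nu$ with $\kappa_\nu\ge1$.

A coordinate with $\kappa_\nu<1$ belongs to the cube, and its kernel factor is at most $\kappa_\nu$. Each factor of $\omega$ is at most one and has integral one. Hence

$$
\int K^B_{\boldsymbol k}\,\omega\,d\boldsymbol x\le H,\qquad\int_{\rm far}K^B_{\boldsymbol k}\,\omega\,d\boldsymbol x\le2dHe^{-z^2}.\tag{S7}
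$$

*Step 2: first moments.* Fix the box, and compute $H$, $t$ and $z$ from it. Multiply the integrand of (S6) by $\prod_i\omega(Y_i)/g_0(X_i)$. By (S7), the result has $G_0$-mean at most:

- $H^{n'}$ without restriction;
- $(4d)^nH^{n'}e^{-\eta nz^2}$ on the event that at least $\eta n$ of the $X_i$ are far from their $\theta_i$;
- $H^{n'}\Pr(R\ge R_0)$ on the event $R\ge R_0$, where $R_0$ is the function of $n$ and $t$ defined in Step 3.

Divide each of these three quantities by its bound, average over them and over the at most $n^{2d}$ degree vectors, and apply Lemma S.3. By the strong law, $\prod_{i\notin I_n}g_0(X_i)/\omega(Y_i)\le e^{Cn}$ for large $n$. So the three bounds, multiplied by $e^{Cn}$, hold almost surely for the corresponding parts of (S6), simultaneously in $\boldsymbol k$.

The first bound proves the proposition for $t\le1$. Assume from now on that $t>1$. The second bound is of the required size, so we may restrict to the event that fewer than $\eta n$ observations are far.

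*Step 3: counting clusters.* On this event, at least $(1-3\eta)n$ retained observations lie in $\mathcal K$ and are not far. Two of them with the same $\theta_i$ differ in coordinate $\nu$ by at most

$$
\delta_\nu=\min\{T,\ 4Tz(\kappa_\nu\vee1)^{-1/2}\}.
$$

For large $n$ we have $\delta_\nu\ge n^{-2}$, and

$$
\prod_\nu\delta_\nu\le\frac{Cz^d}{W_n(\boldsymbol k)}=\frac{C\log n}{n\sqrt t}.
$$

Count these observations cluster by cluster. The squares of the counts sum to at most $n+U_n(\boldsymbol\delta)$. By the Cauchy–Schwarz inequality and Lemma S.7,

$$
R\ge R_0:=\frac{(1-3\eta)^2n}{1+\eta+Ct^{-1/2}\log n}.
$$

Since $R_0\ge cn/\log n$, for large $n$ we have

$$
\Pr(R\ge R_0)\le(C\log n/R_0)^{R_0}\le n^{-(1-\eta)R_0}.
$$

If $t\le\log^3n$, then $R_0\log n\ge cn\min(\log n,\sqrt t)\ge cn\,t^{1/3}$. The third bound of Step 2 then gives the result.

If $t>\log^3n$, then $R_0\ge(1-8\eta)n$ for large $n$. Condition on a partition with $R\ge R_0$, and select one observation in each cluster. Bound the kernels of the other observations, at most $8\eta n$ in number, by $n^{2d}/|B_n|$. Then integrate the selected kernels using (S3). This part of (S6) is at most

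$$
C^n|B_n|^{-n'}\,n^{16d\eta n-(1-9\eta)n}\le C^n|B_n|^{-n'}n^{-n/2},
$$

by the choice of $\eta$. ∎

### S2.4 Proof of Theorem 4.2

Write $k^*=k_n^*$, and apply Lemmas S.5 and S.2 at the degree vector $(d_1,\dots,d_M,k^*)$. Since $\Lambda_n(k^*)\le n$ and $\sum_{i\le n}\phi(Y_i)\le Cn$ for large $n$, they give

$$
m_n\ge e^{-Cn}H_n(k^*)^n.
$$

Combining this with (S2) and Proposition S.8, we obtain, for $\|\boldsymbol k\|\le n^2$,

$$
\Pi_n(\boldsymbol k)\le e^{Cn}\Big\{\Big(\frac{H_n(k)}{H_n(k^*)}\Big)^n\exp\big(-cn\,t^{1/(3d)}\big)+n^{-n/2}\Big\}.\tag{S8}
$$

By Lemma S.1, we need only consider the polynomially many vectors with $\|\boldsymbol k\|\le n^2$ and $\psi(k)\le Cn$.

If $k<k^*$, the coordinate of largest range shows that $H_n(k)/H_n(k^*)\le2k/k^*$. By (S8), the vectors with $k<k^*/C'$ have vanishing total posterior probability when $C'$ is large.

Now let $t\ge1$. We claim that $H_n(k)/H_n(k^*)\le Ct^{2q}$. This is clear if $k\le2k^*$ or $k^*=\lceil\bar L_n\rceil$. Otherwise $\Lambda_n(2k^*)>n$ by the maximality of $k^*$, and one of two cases occurs.

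- If $\psi(2k^*)>n/2$, then $k\le Ck^*$, because $\psi(k)\le Cn$ and $\psi(k)/k$ is nondecreasing.
- If $V_n(2k^*)\log n>n/2$, then some factor of $V_n(2k^*)$ exceeds one. Hence $V_n(k)\ge V_n(2k^*)\{k/(2k^*)\}^{1/2}$, which gives $k\le8t^2k^*$.

Since $H_n(k)/H_n(k^*)\le(k/k^*)^q$, the claim follows. By (S8), the vectors with $t$ above a large constant have vanishing total posterior probability. ∎

### S2.5 Proof of Theorem 4.3

For $x\ge1$ we have $\psi(xk)\le x^C\psi(k)$ and $\Lambda_n(xk)\le x^C\Lambda_n(k)$, and both functions are increasing. Under the hypothesis of (i), Lemma S.1 therefore gives $k/\bar L_n\to0$ in posterior probability. Under the hypothesis of (iii), Theorem 4.2 gives the same. In both cases escape follows from (2). Part (ii) is contained in Proposition S.6.

For (iv), suppose that the posterior is weakly consistent along a subsequence on which $D_n$ is bounded away from zero. Then $\bar L_n\to\infty$. Passing to a further subsequence, we may assume that $\bar L_n=L_{n,r}$ for one unbounded coordinate $r$.

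For $k\ge\bar L_n$ we have $\Lambda_n(k)\ge(k/\bar L_n)^{1/2}nD_n$. By Theorem 4.2, there is a finite $A$ such that $k\le A\bar L_n$ with posterior probability tending to one. Consequently there are Bernstein densities $f_n$ on $[a_{n,r},a_{n,r}+\bar L_n]$, with $k/\bar L_n\le A$, that converge weakly to the law of $Y_r$.

Extend $f_n$ to $\mathbb C$ as a polynomial. With $u=(\zeta-a_{n,r})/\bar L_n$, formula (1) gives

$$
|f_n(\zeta)|\le A(|u|+|1-u|)^{k-1}\le Ae^{2A|\zeta-a_{n,r}|}.
$$

By Montel's theorem, a subsequence converges locally uniformly to an entire function. This function is a density of $Y_r$ on $(\lim a_{n,r},\infty)$, contrary to the assumption. ∎

### S2.6 Proof of Theorem 4.4

Let $\Psi$ be either $\psi$ or $y\mapsto y^{(q-1)/2}\log(e+y)$. By the Borel–Cantelli lemmas, $\max_{i\le n}\Psi(|Y_i|)/n$ tends almost surely to zero if $E\Psi(|Y|)<\infty$, and has infinite limit superior otherwise. The same holds for $\Psi(\bar L_n)/n$, because $\max_{i\le n}|Y_i|-\bar L_n$ is bounded.

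(i) Under (3), $\psi(\bar L_n)=o(n)$. Moreover, either $\bar L_n^{(q-1)/2}\le\sqrt n$ or $\log n\le(q-1)\log\bar L_n$. In both cases $\bar L_n^{(q-1)/2}\log n=o(n)$. Proposition S.6 applies.

(ii) If $E\psi(|Y|)=\infty$, apply Theorem 4.3(i) along a subsequence on which $\psi(\bar L_n)/n\to\infty$. Otherwise the hypotheses force exactly one coordinate to be unbounded, with the second term of (3) having infinite mean. Then $(\ast)$ holds and $\bar L_n=o(n)$, so for large $n$

$$
nD_n\ge c\,\bar L_n^{(q-1)/2}\log(e+\bar L_n).
$$

Thus $\limsup D_n=\infty$, and Theorem 4.3(iii) applies. ∎

### S2.7 Proofs of Theorems 4.5 and 4.6

*Theorem 4.5.* If $D_n\to0$, use Theorem 4.3(ii). Otherwise pass to a subsequence on which $D_n\ge c$. The constants below may depend on this subsequence.

Since $\psi(\bar L_n+1)=o(n)$, we have $V_n(\bar L_n)\log n\ge cn$ for large $n$. Either $k_n^*=\lceil\bar L_n\rceil$, or maximality gives $V_n(k_n^*+1)\log n\ge n/2$. In both cases $V_n(k_n^*)\log n\ge cn$.

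On the event in Theorem 4.2, it follows that $V_n(k)\log n\ge cn$, and hence

$$
\prod_{l'}k_{l'}^{d_{l'}/2}=W_n(\boldsymbol k)/V_n(k)\le C.
$$

So $k_l$ is bounded with posterior probability tending to one. The Bernstein distributions on $S_{d_l}$ of bounded degree form a weakly compact set, and all have polynomial densities. The complement of this set is a weak neighborhood of the true marginal, and its posterior probability tends to zero. ∎

*Theorem 4.6.* Theorem 3.2 was proved one coordinate at a time, so Lemma S.1 holds for each of the $q$ degrees. The bounds (2) hold with $k$ replaced by the largest of them. If $E\psi(|Y|)=\infty$, escape along a subsequence follows as in Sections S2.5 and S2.6.

Now let $E\psi(|Y|)<\infty$. The proofs of Lemmas S.2–S.4 do not use the equality of the cube degrees. In the proof of Proposition S.6, give coordinate $r$ the degree $\lceil AL_{n,r}\rceil$, so that every $\kappa$ lies in $[A,2A]$. Then $f_1$ has a bounded number of terms. So does $f_2$, if the finite cutoff in the proof of Lemma S.5 is used in every coordinate. These degrees have prior probability at least $c_A\exp\{-C\psi(2A\bar L_n)\}=e^{-o(n)}$. Hence (S4) holds, and $L_1$-consistency follows. ∎
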